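\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,xspace}

\newcommand{\pspace}{\textsc{PSPACE}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Multi-robot motion planning of congruent discs\\ is PSPACE-hard even with constant clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-robot motion planning asks whether a group of robots can travel from given starting positions to given targets without collisions. For unlabeled discs in a polygon with holes it is known to be \pspace-hard, even when all discs are congruent. We show that the hardness does not depend on a tight fit. For every $1<\lambda<10/9$, it is \pspace-hard to distinguish instances that discs of radius $R$ can solve from instances that not even discs of radius $R/\lambda$ can solve, in a polygon with holes. For some very small constant $\lambda>1$, the same holds in a monotone simple polygon. In both settings, the largest feasible radius therefore has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{PSPACE}$. In contrast, when a full target configuration is given, the two cases can be distinguished in polynomial time if $\lambda\ge2$, or if the polygon is convex and $\lambda>1$ is fixed.
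\end{abstract}

\section{Introduction}

In multi-robot motion planning, several robots share a polygonal domain, and the task is to bring them to a set of targets so that they hit neither the walls nor each other. The problem is \emph{labeled} if every robot has its own target, and \emph{unlabeled} if any robot may serve any target. Brocken, van der Heijden, Kostitsyna, Lo-Wong and Surtel~\cite{brocken} studied the Disc-Robot Motion Planning problem with $k$ radii, $k$-DRMP, in which discs of equal radius are interchangeable. They proved it \pspace-hard for $k=2$.

A hardness result of this kind leaves a natural hope. Real robots keep a safety margin, so a planner only has to succeed when there is a schedule with room to spare. Perhaps such instances are easy. In this paper we show that they are not, even for a single radius. Suppose that we are promised that either the robots can reach their targets, or they cannot do so even after being shrunk by $9.9\%$. In a polygon with holes, deciding which is the case is still \pspace-hard.

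\subparagraph{Related work.}
Efficient algorithms for unlabeled unit discs are known when the starting and target positions are well separated. Adler et al.~\cite{adler} and Banyassady et al.~\cite{banyassady} treat simple polygons, and Solovey et al.~\cite{syzh} treat polygons with holes. Farhana, Filtser and Goldshtein~\cite{farhana} give trade-offs between the distance among these positions and their distance to the walls. For example, it suffices that both are at least $2$. Abrahamsen and Halperin~\cite[Section~3]{geobotics} ask for algorithms that interpolate between easy and hard instances, with running time polynomial in the size of the instance and in a parameter $1/\varepsilon$. They point to the work of Alt et al.~\cite{alt}, where the running time for a single robot depends on how tight the instance is.

On the negative side, Hopcroft, Schwartz and Sharir~\cite{hss} proved \pspace-hardness for rectangles, and Solovey and Halperin~\cite{sh} for unlabeled unit squares among obstacles. For discs, Spirakis and Yap~\cite{sy} proved strong NP-hardness in a simple polygon, using several radii. The theorem of Brocken et al.\ uses two radii and a polygon with holes. The result closest to ours is due to Abrahamsen et al.~\cite{abrahamsen}. They prove \pspace-hardness for congruent discs in a polygon with holes, and for congruent squares in a simple polygon. All of these theorems concern robots of an exactly specified size. We are not aware of an earlier inapproximability result for the radius.

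\subparagraph{Contribution.}
In the \emph{$\lambda$-gap problem} one must distinguish instances that are feasible for radius $R$ from those that are infeasible for radius $R/\lambda$. For unlabeled congruent discs we prove the following.
\begin{center}
\begin{tabular}{lll}
Domain & \pspace-hard & Polynomial time\\ \hline
polygon with holes & every $\lambda<10/9$ (Theorem~\ref{thm:holes}) & $\lambda\ge2$ (Proposition~\ref{prop:two})\\
monotone simple polygon & some $\lambda>1$ (Theorem~\ref{thm:simple}) & $\lambda\ge2$ (Proposition~\ref{prop:two})\\
convex polygon & & fixed $\lambda>1$ (Proposition~\ref{prop:convex})
\end{tabular}
\end{center}
The two theorems are our main results, and they cover all three problem variants of~\cite{brocken}. The first strengthens the disc theorems of~\cite{brocken,abrahamsen} by an explicit gap. The second also removes the holes, at the price of a very small gap, which we do not compute. Each rules out, unless $\mathrm{P}=\mathrm{PSPACE}$, an algorithm for the $(1+\varepsilon)$-gap problem that runs in polynomial time for every fixed $\varepsilon>0$. The two propositions concern the variant with a full target configuration. They limit how far the theorems can be extended.

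Section~\ref{sec:prelim} defines the problems. Sections~\ref{sec:holes} and~\ref{sec:simple} contain the two reductions. Each describes its gadgets, proves them correct, and then derives the theorem. Section~\ref{sec:limits} proves the propositions.

\section{Problem statement and preliminaries}\label{sec:prelim}

Let $P$ be a polygonal domain. A finite point set is an \emph{$r$-valid configuration} if the discs of radius $r$ around its points lie in $P$ and have disjoint interiors. An \emph{$r$-schedule} is a continuous motion of the points through $r$-valid configurations. All inputs are rational. Following~\cite{brocken}, we consider two kinds of instances.
\begin{description}
\item[Multi-to-multi] We are given $P$ and configurations $S$ and $T$ of equal size. The instance is \emph{$r$-feasible} if some $r$-schedule leads from the set $S$ to the set $T$.
\item[Multi-to-single] We are given $P$, a configuration $S$ and a point $t$. The instance is \emph{$r$-feasible} if some $r$-schedule leads from $S$ to a configuration containing $t$.
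\end{description}
The third variant of~\cite{brocken}, multi-to-single-in-class, coincides with the second when there is one radius. Further classes, if required, can be supplied by tiny robots shut in pockets of the boundary.

Fix $\lambda>1$. The input of \emph{$\lambda$-gap DRMP} is an instance together with a radius $R$ for which its configurations are valid. The answer must be yes if the instance is $R$-feasible, and no if it is not $(R/\lambda)$-feasible. Otherwise either answer is allowed. We call this problem \pspace-hard if a polynomial-time reduction maps the yes- and no-instances of a \pspace-complete problem to these two cases. It is then \pspace-hard to approximate the supremum of the feasible radii within any factor smaller than $\lambda$.

\subsection{Nondeterministic constraint logic}

A \emph{constraint graph} is a cubic graph with edge weights $1$ and $2$. At an \textsf{OR} node all three edges have weight $2$. At an \textsf{AND} node the weights are $2,1,1$. There are no other nodes. A \emph{state} is an orientation in which every node has incoming weight at least $2$, and a move passes from one state to another by reversing one edge. The \emph{state-to-state} problem of nondeterministic constraint logic (NCL) asks whether one given state can be reached from another. The \emph{state-to-edge} problem asks whether, from a given state, a given edge can eventually be reversed.

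\begin{theorem}\label{thm:ncl}
Both problems are \pspace-complete
\begin{enumerate}
\item[(a)] on connected simple planar constraint graphs (Hearn and Demaine~\cite{hd});
\item[(b)] on constraint graphs with nodes numbered $1,2,\dots$ so that the numbers of adjacent nodes differ by at most an absolute constant $c$ (van der Zanden~\cite[Theorems 9 and 10]{zanden}, building on Wrochna~\cite{wrochna}).
\end{enumerate}
\end{theorem}

The numbering in (b) is produced by the reduction in~\cite{zanden}.

As in~\cite{abrahamsen}, we write the constraints as a formula $\Phi$. Each edge $e$ is a variable, and its two literals $\ell_{e,v}$ say that $e$ points to its endpoint $v$. An \textsf{OR} node $v$ with edges $e,f,g$ gives the clause $\ell_{e,v}\vee\ell_{f,v}\vee\ell_{g,v}$. An \textsf{AND} node whose edge $e$ has weight $2$ gives the clauses $\ell_{e,v}\vee\ell_{f,v}$ and $\ell_{e,v}\vee\ell_{g,v}$. Every literal occurs once or twice, and no clause contains a variable twice.

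The states are the satisfying assignments of $\Phi$. Two of them are \emph{connected} if a sequence of single-variable flips leads from one to the other through satisfying assignments. So the two problems ask whether $\alpha$ is connected to a given $\beta$, and whether $\alpha$ is connected to an assignment that makes a given literal true. The next lemma extracts flips from a continuous motion.

\begin{lemma}\label{lem:extract}
For $\tau\in[0,1]$, let $L(\tau)$ be a set of literals that meets every clause. Suppose that for every $\tau$, and all $\tau'$ sufficiently close to $\tau$, the set $L(\tau)\cup L(\tau')$ contains no complementary pair. Then every assignment making $L(0)$ true is connected to every assignment making $L(1)$ true.
\end{lemma}
\begin{proof}
The assignments making $L(\tau)$ true form a nonempty subcube of satisfying assignments, so they lie in one connected class. For $\tau'$ close to $\tau$, the two subcubes intersect. Hence the class is a locally constant function of $\tau$, and therefore constant.
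\end{proof}

\section{From NCL to gap DRMP}\label{sec:holes}

Let $\Phi$ come from a graph as in Theorem~\ref{thm:ncl}(a). We build an environment in which robots of radius $10$ can simulate all legal flips, while robots of radius $9$ can simulate no others. As in~\cite{sh,brocken}, it follows a grid drawing of the graph. The difficulty is that shrunken robots in a straight corridor close ranks, so their slack accumulates. We avoid this with corridors that turn in almost every cell.

Until Section~\ref{sec:red1}, walls are segments of zero thickness. A point of the environment is \emph{free} if its distance from every wall is at least $9$.

\subsection{Gadgets}

\subparagraph{Corridors.}
A \emph{cell} is an axis-parallel square of side $20$. A \emph{corridor} is a set of cells from one grid, with some shared sides declared \emph{open} so that the cells form a tree. The remaining sides are walls, except inside the gates described below. The leaves of the tree are \emph{terminals}, and the other cells are \emph{inner} cells. An inner cell is a \emph{turn} (two perpendicular open sides), a \emph{straight} cell (two opposite open sides), or a \emph{junction} (three open sides). Our corridors satisfy the following condition.
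\begin{itemize}
\item[($*$)] The five cells following a terminal are turns, and so are the neighbors of every straight cell and junction. No cell has more than one of these roles, counting different terminals, straight cells and junctions separately.
\end{itemize}
A corridor with $N$ inner cells contains $N+1$ robots.

\subparagraph{Gates.}
A \emph{gate} consists of three terminals (Figure~\ref{fig:gate}). In local coordinates, the two \emph{lower} terminals are centered at $(\pm10,0)$ and are open at the bottom. The \emph{upper} terminal is centered at $(0,5.2)$, is open at the top, and overlaps both lower ones. The walls of the gate are the boundary of the union of these cells, without the three open sides, and the segment from $(0,-10)$ to $q=(0,-4.8)$. No wall meets the interior of a cell.

Let $p^\pm=(\pm10,10)$. The segments $qp^-$ and $qp^+$, which are not walls, are called \emph{windows}. They divide the gate into three \emph{rooms}, one per terminal. The \emph{core} of a terminal is the set of free points of its room at distance at least $6$ from its open side. This means $y\ge-4$ in a lower room and $y\le9.2$ in the upper room. The \emph{region} of a corridor is the union of its inner cells and the rooms of its terminals.

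\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.15]
\fill[gray!30] (-5,2.6)--(5,2.6)--(1.1,9.2)--(-1.1,9.2)--cycle;
\draw[very thick] (-20,-10)--(-20,10)--(-10,10)--(-10,15.2);
\draw[very thick] (20,-10)--(20,10)--(10,10)--(10,15.2);
\draw[very thick] (0,-10)--(0,-4.8);
\draw[dashed] (-10,10)--(0,-4.8)--(10,10);
\draw[dotted] (-20,-10)--(20,-10) (-10,15.2)--(10,15.2);
\fill (-10,0) circle (0.4) (10,0) circle (0.4) (0,5.2) circle (0.4);
\node[right] at (0,-5.3) {$q$};
\node[above left] at (-10,10) {$p^-$};
\node[above right] at (10,10) {$p^+$};
\end{tikzpicture}
\caption{A gate, with its walls (solid), windows (dashed), open sides (dotted) and terminal centers. The shaded trapezoid contains the upper core.}
\label{fig:gate}
\end{figure}

A core is \emph{occupied} if it contains the center of a robot. The following two lemmas are proved in Section~\ref{sec:corr1}.

\begin{lemma}\label{lem:corridor}
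The center of a robot of radius $9$ cannot leave the region of its corridor. If a corridor with $N$ inner cells satisfies $(*)$ and contains $N+1$ such robots, then one of its cores is occupied.
\end{lemma}

\begin{lemma}\label{lem:gate}
Robots of radius $9$ cannot occupy the upper core and a lower core of the same gate at the same time.
\end{lemma}

\subparagraph{Variable and clause gadgets.}
The lower terminals of all gates belong to one \emph{base grid}. A variable is represented by two gates, one for each of its literals. They are horizontal translates of each other and lie far apart. Their upper terminals are joined by a $\sqcap$-shaped corridor, the \emph{arch}, in the base grid shifted by $(10,5.2)$. We reserve a rectangle of base cells around the arch, with the four lower terminals in its bottom row.

A clause is represented by a corridor in the base grid. For each literal of the clause, it ends in a lower terminal of that literal's gate. It is a path or a tree with one junction. If a literal occurs only once, the bottom of its spare terminal is walled off and that terminal stays empty.

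The incidence graph of $\Phi$ has a plane embedding in which the occurrences of each literal are consecutive around its variable. An orthogonal drawing therefore gives disjoint corridors in a grid of polynomial size. Call a maximal sequence of straight cells a \emph{run}. By refining the drawing, we make every run at least $20$ cells long and keep runs far apart unless they meet at a turn or junction. The only exception is below a gate, where two runs descend side by side and then turn away from each other.

To obtain ($*$), note that two consecutive straight cells, say with grid indices $(1,0),(2,0)$, can be replaced by a \emph{bump} of four turns, $(1,0),(1,1),(2,1),(2,0)$. Fill each run with bumps from both ends, leaving at most one straight cell in its middle. A bump may be put on either side of its run. Near a turn or junction, let all bumps point the same way around it, and on two side-by-side runs let them point outwards. Then no bumps collide, and ($*$) holds.

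This construction gives our first result, proved in Section~\ref{sec:red1}.

\begin{theorem}\label{thm:holes}
For every $1<\lambda<10/9$, multi-to-multi and multi-to-single $\lambda$-gap DRMP are \pspace-hard for unlabeled congruent discs in a rectilinear polygon with holes.
\end{theorem}

\subsection{Correctness of the gadgets}\label{sec:corr1}

\begin{proof}[Proof of Lemma~\ref{lem:corridor}]
A window has squared length $10^2+14.8^2=319.04<18^2$, and its endpoints lie on walls. So it contains no free point. The region of a corridor is bounded by walls and windows, which proves the first claim.

For the second claim, we cover the free points of the region that lie outside the cores by $N$ rectangles of diameter less than $18$. Each rectangle contains at most one center, so some center lies in a core.

First assign every free point to its own inner cell or room. We say that a cell or room \emph{passes depth $d$} to a neighbor if its free points at distance less than $d$ from their common open side are reassigned to that neighbor. We make the following reassignments.
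\begin{itemize}
\item Every straight cell and every junction passes depth $2.5$ to each neighbor.
\item Let $c_0$ be a terminal, followed by $c_1,\dots,c_5$. For $i=0,\dots,4$, we let $c_i$ pass depth $6,\ 5.2,\ 4.9,\ 4.1,\ 2.5$, respectively, to $c_{i+1}$.
\end{itemize}
Each terminal keeps exactly its core. It remains to enclose the points of each inner cell in a small rectangle.

We first bound the distance $s$ of a passed point from the line through the two cell centers. Both endpoints of an open side lie on walls, since four open sides at a grid vertex would create a cycle. So any $s$ with $d^2+(10-s)^2<81$ is an upper bound: a point farther from the line would be too close to an endpoint. For $d=5.2,\ 4.9,\ 4.1,\ 2.5$ we may take $s=2.7,\ 2.5,\ 2,\ 1.4$, respectively. In a terminal, both side walls extend at least $5.2$ from the open side. Since $0.8^2+8.9^2<81$, we may take $s=1.1$ for its depth $d=6$.

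Now place the center of an inner cell at the origin. Up to symmetry, a straight cell or junction keeps only points of $[-7.5,7.5]\times[-1,7.5]$, and it receives none. This rectangle has squared diameter $297.25<18^2=324$.

By ($*$), a turn receives points through at most one open side and passes points through at most the other. Up to symmetry, it receives depth $d$ from the left, passes depth $d'$ downwards, and has walls at the top and on the right. Its points then lie in
\[
[-10-d,\,1]\times[-10+d',\,s],
\]
where we use $1\le s\le10-d'$. The possible cases are as follows.
\begin{center}
\begin{tabular}{lccccc}
Turn & $d$ & $s$ & $d'$ & Rectangle & Squared diameter\\ \hline
$c_1$ & $6$ & $1.1$ & $5.2$ & $17\times5.9$ & $323.81$\\
$c_2$ & $5.2$ & $2.7$ & $4.9$ & $16.2\times7.8$ & $323.28$\\
$c_3$ & $4.9$ & $2.5$ & $4.1$ & $15.9\times8.4$ & $323.37$\\
$c_4$ & $4.1$ & $2$ & $2.5$ & $15.1\times9.5$ & $318.26$\\
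$c_5$, or next to a straight cell or junction & $2.5$ & $1.4$ & $0$ & $13.5\times11.4$ & $312.21$\\
any other turn & $0$ & $1$ & $0$ & $11\times11$ & $242$
\end{tabular}
\end{center}
All values in the last column are less than $324$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
A point $(x,y)$ of the upper core lies in the triangle $qp^-p^+$ and has $y\le9.2$. The midpoints $(\pm5,2.6)$ of the windows are at distance less than $9$ from the endpoints of their windows. Thus the part of the triangle with $y\le2.6$ is too close to $q$, and the parts with $|x|\ge5$ are too close to $p^\pm$. Moreover, the three points $(1.1,9.2)$, $(5,9.2)$ and $(5,2.6)$ are at distance less than $9$ from $p^+$. So the triangle they span has no free point, and neither has its mirror image. Hence the upper core lies in the trapezoid with vertices $(\pm1.1,9.2)$ and $(\pm5,2.6)$.

Because of the wall at $x=-20$, the left lower core lies in the rectangle $[-11,0]\times[-4,10]$. The largest distance between two convex polygons is attained at vertices. The squared distance to the rectangle's farthest corner is at most $12.1^2+13.2^2=320.65$ from $(\pm1.1,9.2)$, and at most $16^2+7.4^2=310.76$ from $(\pm5,2.6)$. Both are less than $324$. The right lower core is symmetric.
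\end{proof}

\subsection{Reduction}\label{sec:red1}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
Choose a rational $0<\delta<0.1$ such that $R=10-2\delta$ is at least $9\lambda$. Let $P$ be the union of the cells, minus all points at maximum-norm distance less than $\delta$ from a wall. This is a rectilinear polygon with holes, computable in polynomial time. Every motion of radius-$10$ robots among the thin walls is an $R$-schedule in $P$. Every $(R/\lambda)$-schedule in $P$ is a motion of radius-$9$ robots among the thin walls.

In a \emph{standard} configuration, each corridor has robots at the centers of all its inner cells and of one \emph{chosen} terminal. It \emph{represents} a satisfying assignment if every clause chooses the terminal of a true literal, and every arch chooses its terminal in the gate of the false literal. The occupied cells then have disjoint interiors, so the configuration is valid for radius $10$.

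Let $S$ represent $\alpha$. For state-to-state, let $T$ represent $\beta$. For state-to-edge, let $t$ be the center of a used lower terminal in the gate of the literal that is to become true.

Suppose that the NCL instance is positive. A corridor of radius-$10$ robots can change its chosen terminal whenever the cells overlapping the new one are empty. To do so, advance the robots on the path between the two terminals by one cell each, beginning next to the new terminal. In particular, a clause can switch freely among its true literals.

Consider a flip that makes a literal $\ell$ false. Every clause containing $\ell$ has another true literal, and we let it switch to one. The lower terminals in the gate of $\ell$ are now empty, so the arch can switch to this gate. The result represents the new assignment. After the last flip we adjust the choices of the clauses to reach $T$, or to occupy $t$. Thus the instance is $R$-feasible.

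Conversely, suppose that there is an $(R/\lambda)$-schedule. Let $L(\tau)$ be the set of literals whose gate has an occupied lower core at time $\tau$. By Lemma~\ref{lem:corridor}, this set meets every clause. By the same lemma, every arch occupies one of its two upper cores. So, by Lemma~\ref{lem:gate}, $L(\tau)$ contains no complementary pair. The cores are closed, hence $L(\tau')\subseteq L(\tau)$ for all $\tau'$ close to $\tau$.

The assignment $\alpha$ makes $L(0)$ true. In the multi-to-multi case $\beta$ makes $L(1)$ true, and in the multi-to-single case $L(1)$ contains the desired literal. By Lemma~\ref{lem:extract}, the NCL instance is positive.
\end{proof}

\section{From NCL to gap DRMP in a monotone polygon}\label{sec:simple}

Without holes, the robots must hold each other in place. We arrange them in a square lattice, in which rows and columns transmit small displacements almost independently. Crossing rows and columns, and variables made of two rows, were used for squares by Abrahamsen and Stade~\cite{as} and by Abrahamsen et al.~\cite{abrahamsen}. We add two ingredients. First, all rows and columns have bounded length, so they accumulate little slack. Second, a column of discs can become shorter when it zigzags, and we use this effect to enforce the clauses.

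Let $\Phi$ come from a graph as in Theorem~\ref{thm:ncl}(b). Order its variables $x_1,\dots,x_n$ by the smaller endpoint of their edges, and put $w=3(c+1)$. We may assume $n\ge w$. The indices of the variables of any clause lie in one of the intervals $W_j=\{j+1,\dots,j+w\}$, $0\le j\le n-w$.

For $y\in\mathbb R^n$, give the literal $x_i$ the \emph{value} $y_i$, and $\neg x_i$ the value $-y_i$. We identify assignments with vectors in $\{-1,1\}^n$. Call $y\in[-1,1]^n$ \emph{safe} if every clause has a literal of value $1$. Call a vector indexed by $W_j$ \emph{bad} if some clause within $W_j$ has no literal of positive value.

Let $A_j$ consist of the vector $(2,\dots,2)$ and all bad vectors in $[-2,2]^{W_j}$ whose coordinates are multiples of $1/(2w)$. Then $1\le|A_j|\le M:=(8w+1)^w$. In the maximum norm we have:
\begin{enumerate}
\item[(A1)] Every bad vector in $[-2,2]^{W_j}$ is within distance $1/(2w)$ of a point of $A_j$. (Round its coordinates towards zero.)
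\item[(A2)] The restriction of a safe vector to $W_j$ has distance at least $1$ from every point of $A_j$.
\end{enumerate}

\subsection{Gadgets}

The construction uses a rational constant $\eta>0$, sufficiently small in terms of $w$ alone. Constants hidden in $O(\cdot)$ also depend only on $w$.

\subparagraph{Rings.}
List all pairs $(j,a)$ with $a\in A_j$, in order of nondecreasing $j$. The $h$-th pair, for $h=0,1,\dots$, receives a \emph{round} of $w$ \emph{rings}, numbered $hw,\dots,hw+w-1$. Ring $k$ of this round \emph{carries} the variable $x_i$ with $i\in W_j$ and $i\equiv k\pmod w$. Its \emph{shift} is $b_k=a_i$. There are $O(n)$ rings. Those carrying a given variable form a progression $k,k+w,k+2w,\dots$ with at most $wM$ terms.

Ring $k$ consists of a lower and an upper row of \emph{sites},
\[
(2l,\,4k)\quad\text{and}\quad(2l,\,4k+2),\qquad 5k\le l\le5(k+w)+3 .
\]
The sites with first coordinate $2l$ form \emph{column} $l$ (Figure~\ref{fig:rings}). Every row has $5w+4$ sites, and every column has at most $2w+2$. We distinguish the following kinds of columns.
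\begin{itemize}
\item Columns $5k$ and $5(k+w)+3$ are the left and right \emph{end columns} of ring $k$.
\item If rings $k-w$ and $k$ carry the same variable, then columns $5k+1$ and $5k+2$ are \emph{link columns}, with signs $s=1$ and $s=-1$. They run from the lower row of ring $k-w$ to the upper row of ring $k$.
\item If ring $k$ is the last of its round, then column $5k+4$ is a \emph{test column}. It meets exactly the rings of that round.
\item All other columns are \emph{idle}.
\end{itemize}
Each site $p$ has one robot. We write its position as $p+\eta(u,v)$ and call $(u,v)$ its \emph{displacement}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.22]
\fill[gray!25] (21,-1) rectangle (25,11);
\fill[gray!60] (27,3) rectangle (29,11);
\foreach \kk in {0,1,2}{\foreach \cc in {0,...,13}{\foreach \rr in {0,1}{
\draw ({10*\kk+2*\cc},{4*\kk+2*\rr}) circle (1);}}}
\node[left] at (-1.2,1) {$k-2$};
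\node[left] at (8.8,5) {$k-1$};
\node[left] at (18.8,9) {$k$};
\end{tikzpicture}
\caption{Three consecutive rings, drawn for $w=2$, with two link columns (light) and a test column (dark).}
\label{fig:rings}
\end{figure}

\subparagraph{Pins.}
A \emph{pin} at a site $p$, with unit normal $\nu$ and offset $\sigma$, is the point $p+(1+\eta\sigma)\nu$. It will be a vertex of the polygon. Its purpose is to enforce the \emph{pin inequality} $\nu\cdot(u,v)\le\sigma$. We place the following pins.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Site & Normal $\nu$ & Offset $\sigma$\\ \hline
left, right end of the upper row of ring $k$ & $(-1,0)$, $(1,0)$ & $1+b_k$, $1-b_k$\\
left, right end of a lower row & $(-1,0)$, $(1,0)$ & $3$, $3$\\
bottom, top of a test column & $(0,-1)$, $(0,1)$ & $0$, $-\eta$\\
bottom, top of any other column & $(0,-1)$, $(0,1)$ & $4$, $4$\\ \hline
each of the four corners of a ring & $(\pm\frac45,\pm\frac35)$, pointing outwards & $0$\\
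top of a link column, in ring $k$ & $(\frac35s,\frac45)$ & $-\frac35sb_k$\\
bottom of a link column, in ring $k-w$ & $(\frac35s,-\frac45)$ & $\frac35sb_{k-w}$
\end{tabular}
\end{center}
The pins in the first four lines are called \emph{stops}.

\subparagraph{The polygon.}
Let $P_0$ be the union of the axis-parallel squares of side $2.2$ centered at the sites. It is bounded by two ascending staircases, so it is a simple polygon that is monotone in direction $(1,1)$. From each pin at the left end of a row or the top of a column, draw a segment in direction $(-1,1)$ to the boundary of $P_0$. Corner pins count as pins at the ends of rows. For $\eta=0$, and relative to the site, these segments are:
\begin{center}
\begin{tabular}{l|cccccc}
from & $(-.8,-.6)$ & $(-1,0)$ & $(-.8,.6)$ & $(-.6,.8)$ & $(0,1)$ & $(.6,.8)$\\
to & $(-1.1,-.3)$ & $(-1.1,.1)$ & $(-1.1,.9)$ & $(-.9,1.1)$ & $(-.1,1.1)$ & $(.3,1.1)$
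\end{tabular}
\end{center}
Treat the other pins symmetrically, using direction $(1,-1)$. For each pin, remove from $P_0$ a triangular \emph{notch}. Its apex is the pin, and its base is the piece of boundary of length $0.02$ centered at the other end of the segment. Let $P$ be the closure of what remains.

For $\eta=0$, the segments are pairwise disjoint, end in the interiors of edges of $P_0$, and have distance more than $1.5$ from all sites but their own. Each advances by at least $0.06$ in the direction $\nu$ of its pin. Hence, for small $\eta$:
\begin{enumerate}
\item[(P1)] The notches are disjoint and preserve the monotonicity of both boundary chains. So $P$ is a monotone simple polygon.
\item[(P2)] The notch of a pin at $p$ lies in the half-plane $\{x:\nu\cdot(x-p)\ge1+\eta\sigma\}$, and has distance more than $1.4$ from every other site.
\end{enumerate}

\subparagraph{Configurations.}
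For a safe vector $y$ we define a configuration $C(y)$. If ring $k$ carries $x_i$, put $z_k=y_i-b_k\in[-3,3]$. Let $u=z_k$ throughout its upper row and $u=-z_k$ throughout its lower row. The vertical displacements are set by column.
\begin{itemize}
\item In the left and right end columns of ring $k$, let $v=\frac43z_k$ and $v=-\frac43z_k$, respectively.
\item In a link column with sign $s$ for the variable $x_i$, let $v=-\frac34sy_i$.
\item In a test column, put $g_k=z_k^2/\sum_{k'}z_{k'}^2$, where $k$ and $k'$ range over the round. The denominator is at least $1$ by (A2). Let $v=-\eta\sum_{k'<k}g_{k'}$ for the lower robot of ring $k$, and $v=-\eta\sum_{k'\le k}g_{k'}$ for the upper one.
\item In an idle column, let $v=0$.
\end{itemize}

\begin{lemma}\label{lem:complete}
For every safe $y$, the configuration $C(y)$ is $1$-valid in $P$. It depends continuously on $y$.
\end{lemma}

Call a configuration \emph{aligned} if it has one robot per site, with $|u|,|v|\le5$. Its \emph{reading} is the vector $y$ given by $y_i=u+b_k$, where $k$ is the first ring carrying $x_i$, and $u$ belongs to the upper left robot of that ring. The configuration $C(y)$ is aligned and has reading $y$.

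\begin{lemma}\label{lem:sound}
In an aligned $(1-\eta^3)$-valid configuration, all displacements satisfy $|u|,|v|<5$, and every clause has a literal of positive value under the reading.
\end{lemma}

These lemmas lead to our second result.

\begin{theorem}\label{thm:simple}
There is a constant $\lambda>1$ such that multi-to-multi and multi-to-single $\lambda$-gap DRMP are \pspace-hard for unlabeled congruent discs in a monotone simple polygon.
\end{theorem}

\subsection{Correctness of the gadgets}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Continuity is clear from the formulas. All displacements have $|u|,|v|\le4$, so the discs lie in $P_0$. Substitution shows that every pin inequality holds, with equality at the corner pins, the link pins and the stops of the test columns. By (P2), no disc meets the interior of a notch.

Only neighbors in a row or column can overlap. Neighbors in a row have horizontal distance exactly $2$. Neighbors in a column have vertical distance exactly $2$, unless they are the two robots of a ring $k$ in a test column. In that case their squared distance is
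\[
(2\eta z_k)^2+(2-\eta^2g_k)^2\ \ge\ 4+4\eta^2(z_k^2-g_k)\ \ge\ 4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $r=1-\eta^3$. Write $X\lesssim Y$ for $X\le Y+O(\eta)$, and $X\approx Y$ for $|X-Y|=O(\eta)$. We only ever chain a number of these relations that is bounded in terms of $w$.

\emph{Contacts.} If a robot has displacement $(u,v)$ and its right neighbor has displacement $(u',v')$, then
\[
(2+\eta(u'-u))^2+\eta^2(v'-v)^2\ge4r^2 .
\]
Expanding gives $u\lesssim u'$. Likewise, $v\lesssim v'$ for a robot and its upper neighbor. A pin is at distance at least $r$ from the robot of its site, so $\|\eta(u,v)-(1+\eta\sigma)\nu\|^2\ge r^2$. Expanding gives $\nu\cdot(u,v)\lesssim\sigma$. Following each row and column to its stops, we get $|u|\lesssim3$ and $|v|\lesssim4$ for every robot. This proves the first claim.

\emph{Rings.} Name the corner robots of ring $k$ by compass directions. The two right corner pins give
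\[
4u_{NE}+3v_{NE}\lesssim0,\qquad 4u_{SE}-3v_{SE}\lesssim0 .
\]
Since $v_{SE}\lesssim v_{NE}$, we obtain $u_{NE}+u_{SE}\lesssim0$. In the same way, the left corner pins give $0\lesssim u_{NW}+u_{SW}$. Together with the contacts along the two rows,
\[
u_{NW}\lesssim u_{NE}\lesssim-u_{SE}\lesssim-u_{SW}\lesssim u_{NW}.
\]
Put $z_k=u_{NW}$. It follows that $u\approx z_k$ throughout the upper row and $u\approx-z_k$ throughout the lower row. The stops of the upper row give $|z_k+b_k|\lesssim1$.

\emph{Links.} The two link pins of a column with sign $s$ give
\[
3s(z_k+b_k)+4v_{\mathrm{top}}\lesssim0,\qquad
-3s(z_{k-w}+b_{k-w})-4v_{\mathrm{bottom}}\lesssim0 .
\]
Add them and use $v_{\mathrm{bottom}}\lesssim v_{\mathrm{top}}$. Since both signs occur, $z_k+b_k\approx z_{k-w}+b_{k-w}$. A variable is carried by at most $wM$ rings. Hence the reading $y$ lies in $[-2,2]^n$ and satisfies
\begin{equation}\label{eq:copy}
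z_k\approx y_i-b_k\qquad\text{whenever ring $k$ carries $x_i$.}
\end{equation}

\emph{Tests.} Let $U$ be the largest value of $|u|$ among the $2w$ robots of a test column, and let $H=\sqrt{r^2-\eta^2U^2}$. Consecutive centers have horizontal distance at most $2\eta U$, and hence vertical distance at least $2H$. The lowest and highest centers have vertical distance at least $H$ from their stops. The two stops are $4w-\eta^2$ apart. Therefore $4wH\le4w-\eta^2$. Squaring gives
\[
(1-\eta^3)^2-\eta^2U^2\le\Bigl(1-\frac{\eta^2}{4w}\Bigr)^2,
\]
and so
\begin{equation}\label{eq:test}
\frac1{2w}\lesssim U^2 .
\end{equation}

Suppose now that some clause has no literal of positive value. Then the restriction of $y$ to some $W_j$ is bad. By (A1), it is within distance $1/(2w)$ of some $a\in A_j$. By~\eqref{eq:copy}, the test column of the round of $(j,a)$ has $U\lesssim1/(2w)$, and thus $U^2\lesssim1/(4w^2)$. For small $\eta$ this contradicts~\eqref{eq:test}.
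\end{proof}

\subsection{Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $R=1$ and $\lambda=1/(1-\eta^3)$. This is an absolute constant, because $w$ is. The polygon has $O(n)$ vertices, there are $O(n)$ robots, and all coordinates are computable in polynomial time.

Let $S=C(\alpha)$. For state-to-state, let $T=C(\beta)$. For state-to-edge, suppose that the desired literal belongs to $x_i$, and consider the upper left robot of the first ring carrying $x_i$. Its position in $C(y)$ depends only on $y_i$. Let $t$ be this position when the literal has value $1$.

If two satisfying assignments differ in one variable, then every clause has a literal that is true in both. So the segment between them consists of safe vectors. By Lemma~\ref{lem:complete}, a sequence of flips yields a $1$-schedule.

Conversely, consider a $(1-\eta^3)$-schedule that solves the instance. It starts in an aligned configuration. By continuity and the first claim of Lemma~\ref{lem:sound}, no coordinate of a displacement ever reaches $\pm5$. Thus every robot stays near its own site, and the reading $y(\tau)$ is defined and continuous throughout.

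Let $L(\tau)$ be the set of literals of positive value under $y(\tau)$. It has no complementary pair, and it meets every clause by Lemma~\ref{lem:sound}. Also, $L(\tau)\subseteq L(\tau')$ for $\tau'$ close to $\tau$. We have $y(0)=\alpha$. At the end, either $y(1)=\beta$, or the point $t$ is occupied by the robot that defined it, in which case $L(1)$ contains the desired literal. By Lemma~\ref{lem:extract}, the NCL instance is positive.
\end{proof}

\subparagraph{Remark.}
The robots never exchange sites, so Theorem~\ref{thm:simple} also holds for labeled discs.

\section{Limits of the hardness}\label{sec:limits}

We first show that, for the multi-to-multi problem, the constant $10/9$ cannot be raised beyond $2$ unless $\mathrm{P}=\mathrm{PSPACE}$. This is essentially a consequence of the work of Farhana et al.~\cite{farhana}, from which we take the idea of letting the waiting robots give way. We add a first step, because our starting positions may be close to our targets.

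\begin{proposition}\label{prop:two}
For $\lambda\ge2$, multi-to-multi $\lambda$-gap DRMP can be solved in polynomial time.
\end{proposition}
\begin{proof}
It suffices to treat $\lambda=R=2$. Let $F$ be the set of positions at which a unit disc fits in $P$. We test in polynomial time~\cite{ss} whether every component of $F$ contains equally many points of $S$ and of $T$. If not, the instance is not $2$-feasible. If so, we show that it is $1$-feasible.

Pair $s\in S$ with $t\in T$ if $\|s-t\|<2$. Each point of $S$, and each point of $T$, has at most one partner. Move the paired robots straight to their targets, one at a time. Every point of such a segment is within distance $1$ of an endpoint, so it lies in $F$. It is also at distance more than $2$ from $S\setminus\{s\}$ and from $T\setminus\{t\}$.

Let $V$ consist of $T$ and the unpaired points of $S$. The unit discs around the points of $V$ lie in $F$ and have disjoint interiors. Join two points of $V$ if some path in $F$ between them avoids the open unit discs around all the others. Cutting a path at the discs it meets shows that the points of $V$ in one component of $F$ form a connected graph. On a connected graph, unlabeled pebbles can reach any placement by moves to adjacent empty vertices (induct on the leaves of a spanning tree).

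It remains to perform one such move. Let $p$ be the current position of the moving robot. Place the robot of every other occupied $x\in V$ at $x+\theta e_x$, where $e_x=(x-p)/\|x-p\|$. We raise $\theta$ from $0$ to $1$ before $p$ starts, and lower it after $p$ arrives. These robots stay in $F$ and at distance at least $2$ from $p$. Since $(e_x-e_{x'})\cdot(x-x')\ge0$, two of them are always at distance at least $\|x-x'\|\ge2$.
\end{proof}

Under the same assumption, the monotone polygon of Theorem~\ref{thm:simple} cannot be made convex for the multi-to-multi problem. The proof uses the familiar device of moving discs in sorted order (see, e.g.,~\cite{coins}).

\begin{proposition}\label{prop:convex}
For every fixed $\lambda>1$, multi-to-multi $\lambda$-gap DRMP in a convex polygon can be solved in polynomial time.
\end{proposition}
\begin{proof}
Let $m$ be the number of robots. If $m<(1+6/(\lambda-1))^2$, then $m$ is bounded, and $R$-feasibility can be decided exactly in polynomial time~\cite{ss}. Otherwise we show that the instance is $r$-feasible for $r=R/\lambda$, so that we may answer yes.

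Let $K$ be the convex set of positions at which a disc of radius $R$ fits in $P$. Let $ab$ be a diameter of $K$, of length $D$, and choose coordinates so that $b-a=(D,0)$. Comparing areas gives $m\le(1+D/R)^2$. Hence $g:=(1-1/\lambda)D\ge6r$. Let $K_a$ and $K_b$ be the images of $K$ under scaling by $1/\lambda$ about $a$ and $b$. Then $K_b=K_a+(g,0)$, and all intermediate translates of $K_a$ lie in $K$.

Fix a largest set $Z=\{z_1,z_2,\dots\}\subseteq K_b$ with pairwise distances at least $2r$. Scale $S$ continuously about $a$ to a configuration $\{s_1,\dots,s_m\}\subseteq K_a$; this is an $r$-schedule. Its translate by $(g,0)$ shows that $|Z|\ge m$. Index both sets from right to left, and write $x(\cdot)$ for the first coordinate.

We claim that $x(z_i)\ge x(s_i)+4r$. Otherwise, fewer than $i$ points of $Z$ have first coordinate at least $x(s_i)+4r$. Replacing them by $s_1+(g,0),\dots,s_i+(g,0)$ keeps all distances at least $2r$ and enlarges $Z$, a contradiction.

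For $i=1,\dots,m$, move the $i$-th robot along the polygonal path
\[
s_i,\quad s_i+(2r,0),\quad z_i-(2r,0),\quad z_i ,
\]
which lies in $K$. On the first segment the robot recedes from the waiting robots, and afterwards it is at least $2r$ to their right. The same argument with time reversed applies to the robots already placed. So $S$ can be reconfigured to $\{z_1,\dots,z_m\}$. The same holds for $T$, and schedules are reversible.
\end{proof}

\section{Conclusion}

Motion planning for unlabeled congruent discs remains \pspace-hard when the radius is relaxed by a constant factor. The factor can be anything below $10/9$ in a polygon with holes, and it can be some constant above $1$ in a monotone simple polygon. For the multi-to-multi problem in a polygon with holes, the complexity for factors in $[10/9,2)$ remains open. It would also be interesting to obtain a gap of a few percent in a simple polygon, which is far beyond what our lattice construction gives.

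\end{document}
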